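# Exact Local Minimax Rates for Softmax-Contaminated Mixture of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A softmax-contaminated mixture of experts (MoE) combines a frozen pre-trained expert with a trainable prompt. Let $\rho$ be the distance between their parameters. Yan et al. [1] bound the error of the maximum likelihood estimator (MLE) by $\sqrt{\log n/n}\,\rho^{-1}$ for the prompt and by $\sqrt{\log n/n}\,\rho^{-2}$ for the gating intercept. We show that when the gating slope is bounded away from zero, the exact rates are $n^{-1/2}$ and $n^{-1/2}\rho^{-1}$. Thus overlap with the pre-trained expert does not slow prompt estimation at all. More generally, we determine the Hellinger distance up to constants on the whole parameter space, including flat gates and vanishing prompt weights. This gives MLE rates without logarithmic factors, with matching lower bounds around each parameter. We also prove that any fixed number of prompts can be estimated at rate $n^{-1/2}$ when the gating slopes are generic, however the experts merge.

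## 1 Introduction

Contaminated MoE is a statistical model of fine-tuning. One expert is known and frozen, a second expert (the prompt) is learned, and a gate divides the inputs between them. The difficult case is the *non-distinguishable* one, in which the two experts have the same form and the prompt may approach the frozen expert as the sample size $n$ grows.

Yan et al. [1] gave the first uniform rates for this model under softmax gating. Their rates deteriorate with the separation $\rho$ just as they do under a constant gate. Their lower bounds concern losses weighted by powers of $\rho$, with a supremum over the parameter. Parameters with $\rho\asymp1$ already attain such bounds, so the dependence on $\rho$ was left undetermined.

We determine this dependence. Under a constant gate, one can raise the prompt's weight and move the prompt toward the frozen expert while changing the density only to second order in $\rho$. A non-constant logistic gate cannot be rescaled without changing its shape, and that change is visible to first order. If $\beta$ is the gating slope and $\lambda$ is the prompt's weight at the origin, the effective separation turns out to be
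$$\kappa=\rho+\lambda\|\beta\|^2 .$$
Our contributions are as follows.

*(i) Exact geometry.* Theorem 1 gives an explicit loss that is equivalent to the Hellinger distance for all pairs of parameters. It allows $\rho$, $\beta$ and $\lambda$ to vanish at any relative speeds.

*(ii) Exact rates.* Theorems 2 and 3 give the rates of the MLE and prove that they are locally minimax, with no logarithmic gap. For slopes bounded away from zero, the prompt and intercept bounds of [1] both improve by a factor $\rho/\sqrt{\log n}$. The intercept is then estimable as soon as $\rho\gg n^{-1/2}$, whereas [1] needs $\rho\gg(\log n/n)^{1/4}$.

*(iii) Several prompts.* Theorem 4 extends the root-$n$ prompt rate to $k$ prompts with generic slopes, to experts with biases, and to non-Gaussian kernels. Multiple prompts and non-Gaussian prompts are the two extensions proposed in [1].

Table 1 summarizes the rates. Section 2 sets up the problem, Section 3 states the results, and the appendices contain the proofs.

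**Table 1.** Rates in the non-distinguishable setting, for $\lambda\asymp1$ and $\sqrt n\rho\kappa\ge1$ (in the last row, for $\sqrt n\rho\ge1$). The last three rows have matching local lower bounds.

| | Intercept $\tau$ | Slope $\beta$ | Prompt $\theta$ |
|---|---|---|---|
| [1, Theorem 3] | $\sqrt{\log n/n}\,\rho^{-2}$ | $\sqrt{\log n/n}\,\rho^{-1}$ | $\sqrt{\log n/n}\,\rho^{-1}$ |
| Here, $\lVert\beta\rVert\gtrsim1$ | $n^{-1/2}\rho^{-1}$ | $n^{-1/2}\rho^{-1}$ | $n^{-1/2}$ |
| Here, any $\beta$ | $n^{-1/2}(\rho\kappa)^{-1}$ | $n^{-1/2}\rho^{-1}(1+\lVert\beta\rVert/\kappa)$ | $n^{-1/2}\kappa^{-1}$ |
| Here, $k$ prompts with generic slopes | $n^{-1/2}\rho^{-1}$ | $n^{-1/2}\rho^{-1}$ | $n^{-1/2}$ |

**Notation.** The constants $c,C$ and those in $\lesssim,\asymp$ depend on the model and the parameter space, but never on $n$ or on the parameters. We write $a\wedge b=\min(a,b)$ and $1/0=\infty$. For densities, $d_H^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$ and $d_V(p,q)=\frac12\int|p-q|$. Primes and stars on derived quantities indicate the parameter from which they are computed.

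## 2 Preliminaries

### 2.1 Problem Setup

**Problem setting.** We observe $n$ i.i.d. pairs $(X_i,Y_i)$. The law $\mu$ of $X$ is absolutely continuous and is supported on a bounded set $\mathcal X\subset\mathbb R^d$. Let $\phi(y|m,\nu)$ be the Gaussian density with mean $m$ and variance $\nu$. For $\theta=(\eta,\nu)$, put $f_\theta(y|x)=\phi(y|h(x,\eta),\nu)$. The conditional density of $Y$ is $p_{G_*}$, where for $G=(\beta,\tau,\theta)$
$$p_G=(1-w)f_0+wf_\theta,\qquad w(x)=\frac{\exp(\beta^\top x+\tau)}{1+\exp(\beta^\top x+\tau)} .\tag{1}$$
The true parameter $G_*$ may depend on $n$. Except in Section 3.1, $f_0=f_{\theta_0}$ for a known $\theta_0=(\eta_0,\nu_0)$. We use the abbreviations
$$\gamma=(\beta,\tau),\quad\lambda=w(0),\quad b=(1-\lambda)\beta,\quad\Delta=\theta-\theta_0,\quad\rho=\|\Delta\|,\quad\kappa=\rho+\lambda\|\beta\|^2 .$$

The parameter space is $\Xi=\Gamma\times\Theta$. The set $\Theta\subset\mathbb R^q\times(0,\infty)$ is compact and convex, with $\theta_0$ in its interior. The set $\Gamma$ is compact in the coordinates $(\beta,\lambda)\in\mathbb R^d\times[0,1)$. We work in either of two regimes.

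- **(C)** $\lambda$ is bounded away from zero on $\Gamma$. This is the compact setting of [1].
- **(V)** $\lambda$ may vanish, so that $\tau=-\infty$ is allowed, and $\nu<2\nu_0$ on $\Theta$. This is the range of variances in which $\chi^2(f_\theta,f_0)$ is finite.

We make the following regularity assumption.

**(A1)** The map $h(x,\cdot)$ is $C^2$. It and its first two derivatives are bounded for $x\in\mathcal X$ and $\eta$ in compact sets. The map $\eta\mapsto h(\cdot,\eta)\in L^2(\mu)$ is injective. For every $\eta$, the coordinates of $\nabla_\eta h(\cdot,\eta)$ are linearly independent in $L^2(\mu)$.

**Maximum likelihood estimation.** Let $\widehat G_n$ be a measurable maximizer of $\sum_i\log p_G(Y_i|X_i)$ over $\Xi$. Define
$$H(G,G')=\big(\mathbb E_X\,d_H^2(p_G,p_{G'})\big)^{1/2},\qquad \mathrm{TV}(G,G')=\mathbb E_X\,d_V(p_G,p_{G'}).$$
The distance $\mathbb E_X d_H$ used in [1] lies between $\mathrm{TV}/\sqrt2$ and $H$.

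**Related work.** Separation-dependent rates for contamination by a constant weight were obtained in [2, 3], and for MoE in [4]. The closest work to ours is [1]. Its sequel [5] treats classification and obtains the same powers $\rho^{-2}$ and $\rho^{-1}$.

Deb et al. [6] showed that a logistic weight with nonzero slope restores identifiability in the two-groups model, because a multiple of such a weight is no longer logistic. Our one-prompt results quantify this mechanism. Nguyen et al. study how separation affects the MLE in Gaussian mixtures [7] and in MoE, with attention to sparse routing [8]. Zhang and Zhang [9] showed that common factors in the softmax numerator and denominator destroy identifiability in over-fitted models. Such factors are also the obstacle in our analysis of several prompts.

We use the subsequence and Fatou argument of [10], as does [1]. The removal of logarithms through local entropy follows [11, 12].

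**Challenges.** The analysis has three difficulties.

1. Near $\beta=0$, a change of $\lambda$ can be offset in both the value and the gradient of $w(x)\Delta$ at the origin. Only the curvature of the gate remains, and it competes with a second-order term in the expert.
2. The Fisher information degenerates, so logarithm-free rates require coordinates in which the Hellinger distance is uniformly Euclidean.
3. When several experts coincide, the density reveals only sums of their gates, and the individual gates must be recovered from these sums.

### 2.2 Fundamental Properties of the Softmax-Contaminated MoE

We first separate the size of the gate from its shape. Write $w=\lambda W$, where
$$W(x)=\frac{e^{\beta^\top x}}{1-\lambda+\lambda e^{\beta^\top x}},\qquad\text{and put}\qquad\delta(\gamma,\gamma')=\|b-b'\|+\|b\|^2|\lambda-\lambda'| .$$
On $\mathcal X$, the function $W$ is bounded above and away from zero, uniformly over $\Gamma$.

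**Proposition 1 (Gate geometry).** *On bounded sets, $|W/W'-1|\lesssim\delta(\gamma,\gamma')$. Moreover, let $\gamma_n,\gamma_n'\in\Gamma$ have $\delta_n=\delta(\gamma_n,\gamma_n')>0$. Along a subsequence, $(W_n/W_n'-1)/\delta_n$ converges locally uniformly to a real-analytic function $u$ on $\mathbb R^d$ with $u(0)=0$ and $u\not\equiv0$.*

Let $\mathcal U$ be the set of all such limits $u$. Let $T=\{a^\top\nabla_\eta h(\cdot,\eta_0):a\in\mathbb R^q\}\subset L^2(\mu)$.

**Definition 1 (Gate independence).** The expert $h$ is *gate-independent* if, for every nonzero $g\in T$, the function $g^2$ is not a.e. constant and $ug\notin T$ for all $u\in\mathcal U$.

This condition involves only first derivatives at the single point $\eta_0$.

**Proposition 2.**

*(a) Let $h(x,\eta)=\psi(\eta^\top x)$, with $\psi$ real-analytic and $\psi'(0)\neq0$. Then $h$ satisfies (A1) and is gate-independent for every $\Gamma$.*

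*(b) Assume (A1) and (C), and that $\beta\neq0$ on $\Gamma$. Suppose that $h$ is strongly identifiable [1, Definition 2] at every slope in $\Gamma$, and that the Hellinger inequality of [1, Theorem 3] holds on $\Xi$. Then $h$ is gate-independent.*

Part (a) covers the three examples of [1], namely GELU, sigmoid and tanh. It also covers the linear expert $\eta^\top x$, which [1] excludes. By part (b), gate independence loses no case in which the hypothesis and the inequality of [1] hold.

The last preliminary result converts two-sided control of the densities into a density estimation rate.

**Proposition 3 (Model convergence).** *Let $\Phi$ map the parameter space into $\mathbb R^N$, let $\Pi$ be a group of coordinate permutations, and put $\mathsf d(G,G')=\min_{\pi\in\Pi}\|\Phi(G)-\pi\Phi(G')\|$. Suppose that $\mathsf d\lesssim H$, and that $|\sqrt{p_G}-\sqrt{p_{G'}}|\le F\,\mathsf d(G,G')$ pointwise for some $F\in L^2(\mu\otimes dy)$. Then for all $G_*$, $n$ and $t\ge1$,*
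$$\mathbb P_{G_*}\big(H(\widehat G_n,G_*)>Ct/\sqrt n\big)\le Ce^{-t^2}.$$

## 3 Convergence Analysis of Parameter Estimation

### 3.1 Distinguishable Setting

Here the rates of [1] are already sharp up to a logarithm. Proposition 3 removes that logarithm, together with the boundedness and tail conditions on $f_0$.

**Corollary 1.** *Assume (A1) and (C). Let $f_0$ be any conditional density for which the inequality $\mathbb E_Xd_H(p_G,p_{G'})\gtrsim\|G-G'\|$ of [1, Theorem 1] holds on $\Xi$. Then $\sup_{G_*\in\Xi}\mathbb E_{G_*}\|\widehat G_n-G_*\|^2\lesssim1/n$.*

### 3.2 Non-distinguishable Setting

Throughout this subsection, $f_0=f_{\theta_0}$, assumption (A1) holds, $h$ is gate-independent, and either (C) or (V) holds. Define the loss
$$D(G,G')=\|\lambda\Delta-\lambda'\Delta'\|+\lambda\rho\Big(|\rho-\rho'|+\|b-b'\|+\|b\|^2|\lambda-\lambda'|\Big).$$

**Theorem 1.** *For all $G,G'\in\Xi$,*
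$$\mathrm{TV}(G,G')\asymp H(G,G')\asymp D(G,G').$$
*Moreover, $|\sqrt{p_G}-\sqrt{p_{G'}}|\le F\,D(G,G')$ pointwise, for a fixed $F\in L^2(\mu\otimes dy)$.*

The proof is in Appendix A.1. For $\lambda>0$, define the rates
$$r_\tau(G)=1\wedge\frac1{\sqrt n\,\lambda\rho\kappa},$$
$$r_\beta(G)=\Big(1\wedge\frac1{\sqrt n\,\lambda\rho}\Big)+\lambda\|\beta\|\,r_\tau(G),\qquad r_\theta(G)=\Big(1\wedge\frac1{\sqrt n\,\lambda}\Big)+\rho\,r_\tau(G).$$
Below, $\xi$ stands for any one of $\tau,\beta,\theta$.

**Theorem 2.** *For every $n$ and every $G_*\in\Xi$ with $\lambda^*>0$,*
$$\mathbb P_{G_*}\big(\|\widehat\xi_n-\xi^*\|>Ct\,r_\xi(G_*)\big)\le Ce^{-t^2}.$$
*Under (C) this holds for all $t\ge1$, and hence $\mathbb E_{G_*}\|\widehat\xi_n-\xi^*\|^2\lesssim r_\xi^2(G_*)$. Under (V) it holds for $1\le t\le c\sqrt n\,\lambda^*\rho^*\kappa^*$.*

These rates cannot be improved even by an estimator that knows the parameter lies in
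$$\mathcal N_n(G_*)=\{G\in\Xi:H(G,G_*)\le n^{-1/2}\}.$$
Fix $a_0>0$. Call $G_*$ *interior* if $\lambda^*>0$ and the ball of radius $a_0$ around $(\beta^*,\tau^*,\theta^*)$ lies in $\Xi$. Constants in lower bounds may depend on $a_0$.

**Theorem 3.** *For every $n$ and every interior $G_*$,*
$$\inf_{\overline\xi_n}\ \sup_{G\in\mathcal N_n(G_*)}\mathbb P_G\big(\|\overline\xi_n-\xi\|\ge c\,r_\xi(G_*)\big)\ge\tfrac14 ,$$
*where the infimum is over all estimators. Under (C), moreover,*
$$\inf_{\overline\xi_n}\ \sup_{G\in\mathcal N_n(G_*)}\mathbb E_G\|\overline\xi_n-\xi\|^2\ \asymp\sup_{G\in\mathcal N_n(G_*)}\mathbb E_G\|\widehat\xi_n-\xi\|^2\ \asymp\ r_\xi^2(G_*).$$

Both theorems are proved in Appendix A.2. They have the following consequences, of which the first three refer to regime (C).

*(i) Slopes bounded away from zero.* Here $\kappa^*\asymp1$. Thus $r_\theta\asymp n^{-1/2}$ for every $\rho^*\ge0$, and $r_\tau\asymp r_\beta\asymp1\wedge(\sqrt n\rho^*)^{-1}$. For example, at $\rho^*=n^{-1/4}$, the bounds of [1] give roughly $n^{-1/4}$ for the prompt and no convergence for the intercept. The exact rates are $n^{-1/2}$ and $n^{-1/4}$.

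*(ii) Transition to a constant gate.* We have $\kappa^*\asymp\rho^*$, which gives the prompt and intercept exponents of [1], exactly when $\|\beta^*\|^2\lesssim\rho^*$. For a given slope, the worst prompt rate over all separations is
$$n^{-1/4}\wedge n^{-1/2}\|\beta^*\|^{-2}.$$
The gate therefore starts to improve the worst case at $\|\beta^*\|\asymp n^{-1/8}$.

*(iii) The slope is harder to estimate in between.* For $\rho^*=n^{-1/8}$ and $\|\beta^*\|=n^{-1/16}$, we get $r_\beta\asymp n^{-5/16}$. This is slower than $n^{-1/2}/\rho^*=n^{-3/8}$. Hence no estimator satisfies the slope bound of [1] uniformly near $\beta=0$. This is the point where their strong identifiability condition degenerates, since $\partial_\eta h$ and $e^{\beta^\top x}\partial_\eta h$ coincide there.

*(iv) Vanishing prompts.* Along interior parameters, the intercept can be estimated consistently over $\mathcal N_n(G_*)$ if and only if $\sqrt n\lambda^*\rho^*\kappa^*\to\infty$. In that case the exact prompt rate is $(\sqrt n\lambda^*\kappa^*)^{-1}$.

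### 3.3 Multiple Prompts

Fix $k\ge1$, set $\gamma_0=(\beta_0,\tau_0)=0$, and consider
$$p_G=\sum_{j=0}^kw_jf_{\theta_j},\qquad w_j(x)=\frac{\exp(\beta_j^\top x+\tau_j)}{\sum_{i=0}^k\exp(\beta_i^\top x+\tau_i)},\qquad G=(\gamma_j,\theta_j)_{j=1}^k .$$

**Definition 2 (Non-resonance).** The slopes are *non-resonant* if $\sum_{j=0}^km_j\beta_j\ne0$ for every nonzero $m\in\mathbb Z^{k+1}$ with $\sum_jm_j=0$ and $\|m\|_1\le2k+2$.

This excludes only finitely many proper linear subspaces, in any dimension $d\ge1$. For $k=1$ it says that $\beta_1\ne0$.

The parameter space is now $\Gamma_k\times\Theta^k$, where $\Gamma_k\subset\mathbb R^{k(d+1)}$ is a compact set of gates with non-resonant slopes. No separation of the experts is assumed. We replace the earlier assumptions on $h$ and $\phi$ by the following two.

**(B1)** The map $h(x,\cdot)$ is $C^1$. It and its gradient are bounded for $x\in\mathcal X$ and $\eta$ in compact sets. If $\eta\ne\eta'$, then $h(x,\eta)\ne h(x,\eta')$ for a.e. $x$. Also $\nabla_\eta h(x,\eta)=\omega(x,\eta)\Lambda(x)$, where $\omega(\cdot,\eta)\ne0$ a.e. and $\Lambda$ is a vector of linearly independent polynomials.

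**(B2)** The kernel $\phi(y|m,\nu)$ is a positive density that is $C^1$ in $(m,\nu)$. On compact parameter sets, $\|\nabla\sqrt\phi\|$ has an envelope in $L^2(dy)$. The functions $\phi,\partial_m\phi,\partial_\nu\phi$, taken at finitely many distinct values of $(m,\nu)$, are linearly independent.

Assumption (B1) holds for the experts of Proposition 2(a). It also holds for $\psi(a^\top x+c)$ with $\psi\in C^1$ and $\psi'>0$. This includes affine experts and other experts with biases, which [1] excludes. Assumption (B2) holds for the Gaussian kernel and, by partial fractions, for the Cauchy kernel.

Put $\rho=\max_j\|\theta_j-\theta_0\|$ and $\bar\gamma_j=\gamma_j-\frac1{k+1}\sum_i\gamma_i$. For a permutation $\pi$ of $\{0,\dots,k\}$, let
$$d_\pi(G,G')=\sum_{j=0}^k\Big(\|\theta_j-\theta'_{\pi(j)}\|+\rho\,\|\bar\gamma_j-\bar\gamma'_{\pi(j)}\|\Big),\qquad D_k=\min_\pi d_\pi .$$
The index $0$ is permuted too, because a prompt equal to $\theta_0$ can exchange roles with the frozen expert.

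**Theorem 4.** *Under (B1) and (B2), $\mathrm{TV}\asymp H\asymp D_k$ on $\Gamma_k\times\Theta^k$. For every $G_*$, $n$ and $t\ge1$, with probability at least $1-Ce^{-t^2}$, some permutation $\pi$ satisfies*
$$\sum_j\|\widehat\theta_{\pi(j)}-\theta_j^*\|\le\frac{Ct}{\sqrt n},\qquad\sum_j\|\widehat{\bar\gamma}_{\pi(j)}-\bar\gamma_j^*\|\le Ct\Big(1\wedge\frac1{\sqrt n\rho^*}\Big).$$
*For these two losses, each minimized over $\pi$, the probability lower bound of Theorem 3 holds with the rates $n^{-1/2}$ and $1\wedge(\sqrt n\rho^*)^{-1}$ at every interior $G_*$.*

The proof is in Appendix A.3. Since $\rho^*$ is a maximum, a single prompt that stays away from the frozen expert makes all the gates estimable at rate $n^{-1/2}$. This includes the gates of experts that coincide.

**Example.** Distinct slopes alone do not suffice. Take the Gaussian kernel, an expert satisfying (A1), $k=2$, and
$$(\beta_1,\beta_2)=(\beta,2\beta),\quad e^{\tau_1}=1+c,\quad e^{\tau_2}=c,\quad\theta_1=\theta_0+\frac{\Delta}{1+c},\quad\theta_2=\theta_0+\Delta .$$
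With $z=e^{\beta^\top x}$, the softmax denominator is $(1+z)(1+cz)$. Therefore $\sum_jw_j(\theta_j-\theta_0)=\Delta z/(1+z)$ for every $c>0$. By Taylor's theorem and (5) below, the choices $c=1$ and $c=2$ are at Hellinger distance $O(\|\Delta\|^2)$. Their experts differ by $\|\Delta\|/6$. So no rate faster than $n^{-1/4}$ holds uniformly at these slopes.

### 3.4 Practical Implications

*1. The benefit of softmax gating comes from its slope.* For a constant gate, the prompt rate is $(\sqrt n\lambda\rho)^{-1}$ up to logarithms (see [4] and [1, Table 2]). The factor $\lambda^{-1}$ is absent from the softmax rates of [1] because $\lambda$ is bounded below there. Theorem 3 shows that it returns when $\lambda\to0$. What softmax gating does is replace $\rho$ by $\rho+\lambda\|\beta\|^2$.

*2. Overlap harms the gate rather than the prompts.* With generic slopes and non-vanishing weights, the prompts need not differ from the frozen expert, or from each other, to be estimated at the parametric rate.

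## 4 Conclusion

We have determined the Hellinger geometry and the local minimax rates of the softmax-contaminated MoE, and extended the root-$n$ prompt rate to several prompts.

Some questions remain. Our constants come from compactness and are not explicit. Under (V), we have not given the exact slope and prompt rates below the threshold $\sqrt n\lambda\rho\kappa\asymp1$. With several prompts, the rates near resonant slopes are not determined.

We report no simulations. The finite-sample exponents fitted in [1], using EM and unbounded covariates, are closer to the bounds of that paper than to our rates. Our theorems concern the global MLE with bounded covariates.

## References

[1] F. Yan, H. Nguyen, D. Le, P. Akbarian, N. Ho, A. Rinaldo. On minimax estimation of parameters in softmax-contaminated mixture of experts. NeurIPS, 2025. arXiv:2505.18455.

[2] S. Gadat, J. Kahn, C. Marteau, C. Maugis-Rabusseau. Parameter recovery in two-component contamination mixtures: the $L^2$ strategy. *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.

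[3] D. Do, H. Nguyen, K. Nguyen, N. Ho. Minimax optimal rate for parameter estimation in multivariate deviated models. NeurIPS, 2023.

[4] F. Yan, H. Nguyen, D. Le, P. Akbarian, N. Ho. Understanding expert structures on minimax parameter estimation in contaminated mixture of experts. AISTATS, 2025.

[5] F. Yan, D. Le, T. Pham, H. Nguyen, N. Ho. Improving minimax estimation rates for contaminated mixture of multinomial logistic experts via expert heterogeneity. arXiv:2602.00939.

[6] N. Deb, S. Saha, A. Guntuboyina, B. Sen. Two-component mixture model in the presence of covariates. arXiv:1810.07897.

[7] H. Nguyen, D. Le, A. Rinaldo, N. Ho. On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179.

[8] H. Nguyen, D. Le, A. Rinaldo, N. Ho. When does sparse routing help? The geometry of expert separation in mixture of experts. arXiv:2611.01602.

[9] Y. Zhang, Q. Zhang. Solving the Ho–Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts. arXiv:2610.27265.

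[10] N. Ho, X. Nguyen. On strong identifiability and convergence rates of parameter estimation in finite mixtures. *Electron. J. Statist.*, 2016.

[11] S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

[12] E. Gassiat, R. van Handel. The local geometry of finite mixtures. *Trans. Amer. Math. Soc.*, 2014.

## Appendix A. Proof of Main Results

We use three standard facts.

- A real-analytic function on $\mathbb R^d$ that vanishes on a set of positive $\mu$-measure vanishes identically.
- Exponentials $e^{\alpha^\top x}$ with distinct $\alpha$ are linearly independent over the polynomials in $x$.
- Gaussian densities with distinct $(m,\nu)$ are linearly independent over the polynomials in $y$. The derivative $\phi_j=\partial_m^j\phi$ is $\phi$ times a polynomial of exact degree $j$, and $\partial_\nu\phi=\phi_2/2$.

The letter $F$ denotes a square-integrable envelope, which may change from line to line.

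### A.1 Proof of Theorem 1

Put $s=\lambda\rho$. Write $\Delta=\rho v$ with $\|v\|=1$, where $v$ is arbitrary if $\rho=0$. Define
$$\Phi(G)=(\lambda\Delta,\ sb,\ s\rho,\ s\lambda\|b\|^2).$$

**Lemma 1.** *Write $D=D(G,G')$ and $\delta=\delta(\gamma,\gamma')$. Then*
$$D\asymp\|\Phi(G)-\Phi(G')\|\asymp|s-s'|+s\big(\|v-v'\|+|\rho-\rho'|+\delta\big).\tag{2}$$
*In particular, $D$ is symmetric up to constants. If $\lambda>0$, then*
$$s\kappa\,(1\wedge|\tau-\tau'|)\lesssim D.\tag{3}$$
*If also $|\tau-\tau'|\le M$, then, with constants depending on $M$,*
$$\|\theta-\theta'\|\lesssim D/\lambda+\rho|\tau-\tau'|,\qquad s\|\beta-\beta'\|\lesssim D+s\lambda\|\beta\||\tau-\tau'|.\tag{4}$$

*Proof.* Let $A=\|\lambda\Delta-\lambda'\Delta'\|=\|sv-s'v'\|$. Then
$$|s-s'|\le A,\qquad s\|v-v'\|\le2A,\qquad A\le|s-s'|+s\|v-v'\|.$$
So $D$ is equivalent to the last expression in (2). For any bounded quantity $z$, the numbers $\|sz-s'z'\|$ and $s\|z-z'\|$ differ by $O(A)$. Also, $|\lambda\|b\|^2-\lambda'\|b'\|^2|$ and $\|b\|^2|\lambda-\lambda'|$ differ by $O(\|b-b'\|)$. This proves (2).

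Let $\ell=|\lambda-\lambda'|/\max(\lambda,\lambda')=1-\exp(-|\log\lambda-\log\lambda'|)$. Since $d\log\lambda/d\tau=1-\lambda\asymp1$, we have $\ell\asymp1\wedge|\tau-\tau'|$. The identity $(\lambda-\lambda')\rho=s-s'+\lambda'(\rho'-\rho)$ gives
$$s\rho\ell\le\rho|s-s'|+s|\rho-\rho'|\lesssim D.$$
Moreover $s\lambda\|b\|^2\ell\le D$ and $\|b\|\asymp\|\beta\|$. This proves (3).

If $|\tau-\tau'|\le M$, then $\lambda'\asymp\lambda$ and $|\lambda-\lambda'|\lesssim\lambda|\tau-\tau'|$. Now (4) follows from
$$\lambda'(\Delta'-\Delta)=\lambda'\Delta'-\lambda\Delta+(\lambda-\lambda')\Delta,\qquad(1-\lambda')(\beta'-\beta)=b'-b+(\lambda'-\lambda)\beta.\qquad\square$$

*Proof of Theorem 1.* Since $\mathrm{TV}\le\sqrt2H$, it suffices to prove the pointwise bound and $\mathrm{TV}\gtrsim D$.

**Step 1: Density decomposition.** We have
$$p_G-f_0=sW\,\Psi(\rho,v),\qquad\Psi(\rho,v)=\int_0^1v^\top\nabla f_{\theta_0+r\rho v}\,dr .$$
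For each $(x,y)$, the function $\Psi$ is $C^1$ in $(\rho,v)$, and $\nabla_v\Psi=\nabla f_\theta$. For $\rho>0$,
$$\Psi=(f_\theta-f_0)/\rho,\qquad\partial_\rho\Psi=(v^\top\nabla f_\theta-\Psi)/\rho .$$
At $\rho=0$,
$$\Psi=v^\top\nabla f_{\theta_0},\qquad\partial_\rho\Psi=\tfrac12v^\top\nabla^2f_{\theta_0}v .$$

**Step 2: The pointwise bound.** Let $\nu_1=3\nu_0/2$ under (C), and $\nu_1=\max_\Theta\nu$ under (V). On the convex set $\Theta_1=\Theta\cap\{\nu\le\nu_1\}$,
$$\frac{\|\nabla f_\theta\|+\|\nabla^2f_\theta\|}{\sqrt{f_0}}\lesssim(1+y^4)\exp\Big(C|y|-\frac{y^2}{2\nu_1}+\frac{y^2}{4\nu_0}\Big).\tag{5}$$
The right side is square-integrable because $\nu_1<2\nu_0$. Hence, for $\theta,\theta'\in\Theta_1$,
$$|\Psi|+|\Psi'|\le F\sqrt{f_0},\qquad|\Psi-\Psi'|\le F\sqrt{f_0}\,\big(\|v-v'\|+|\rho-\rho'|\big).$$
Decompose
$$p_G-p_{G'}=s(W-W')\Psi+sW'(\Psi-\Psi')+(s-s')W'\Psi' .$$
Proposition 1 and (2) give $|p_G-p_{G'}|\le F\sqrt{f_0}\,D$. Since $p_G\gtrsim f_0$, the pointwise bound follows for $\theta,\theta'\in\Theta_1$.

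The remaining pairs occur only under (C). In that regime both weights are bounded below on the convex hull of $\Xi$, so
$$\|\nabla_\gamma\sqrt{p_G}\|\lesssim\sqrt{f_0}+\sqrt{f_\theta},\qquad\|\nabla_\theta\sqrt{p_G}\|\le\|\nabla\sqrt{f_\theta}\| .$$
Integrating along a segment gives, for any conditional density $f_0$,
$$|\sqrt{p_G}-\sqrt{p_{G'}}|\le F\|G-G'\|.\tag{6}$$
By symmetry we may suppose that $\theta\notin\Theta_1$. Then $\rho\ge\nu_0/2$, so $s,\kappa\gtrsim1$. By (3) and (4), $\|G-G'\|\lesssim D$, and (6) completes this step.

**Step 3: An independence statement.** For $z=(z_\eta,z_\nu)$,
$$z^\top\nabla f_\theta=(z_\eta^\top\nabla_\eta h)\,\phi_1+z_\nu\phi_2/2 .$$
By (A1), this vanishes a.e. only if $z=0$. We claim that for $u\in\mathcal U$, $v\ne0$ and $c\in\mathbb R$,
$$(c\,u(x)\,v+z)^\top\nabla f_{\theta_0}=0\ \text{ a.e.}\quad\Longrightarrow\quad c=0,\ z=0.\tag{7}$$
If $v_\nu\ne0$, the coefficient of $\phi_2$ shows that $cu$ is constant, so $c=0$. If $v_\nu=0$, then $g=v_\eta^\top\nabla_\eta h(\cdot,\eta_0)$ is nonzero. The coefficient of $\phi_1$ gives $cug\in T$, so $c=0$ by gate independence. In both cases $z=0$ follows.

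**Step 4: The lower bound.** Suppose that $\mathrm{TV}(G_n,G_n')/D(G_n,G_n')\to0$ along a sequence with $D>0$. By symmetry assume $s_n\ge s_n'$, so that $s_n>0$. Put
$$\chi_n=s_n'/s_n,\qquad\varepsilon_n=(1-\chi_n)+\|v_n-v_n'\|+|\rho_n-\rho_n'|+\delta_n .$$
By (2), $D\asymp s_n\varepsilon_n$. Dividing the density difference by $s_nW_n'\varepsilon_n$ gives
$$\varepsilon_n^{-1}\Big[\frac{W_n}{W_n'}\Psi(\rho_n,v_n)-\chi_n\Psi(\rho_n',v_n')\Big]\to0\quad\text{in }L^1(\mu\otimes dy).\tag{8}$$

Pass to a subsequence along which all the bounded parameters and ratios below converge, and drop the index $n$ to denote limits. We may also assume one of two things. Either $\delta_n>0$ for all $n$ and $(W_n/W_n'-1)/\delta_n\to u\in\mathcal U$, or $\delta_n=0$ for all $n$. In the second case, the terms containing $u$ below are absent. By Fatou's lemma, the pointwise limit in (8) vanishes a.e.

If $\rho>0$, let $S$ be the set of $x$ for which $f_\theta(\cdot|x)\ne f_0(\cdot|x)$. It has positive measure by (A1).

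*Case 1: $\varepsilon>0$.* With $R=W/W'=1+\delta u>0$, the limit gives
$$R\,\Psi(\rho,v)=\chi\,\Psi(\rho',v').$$
The left side is not a.e. zero, so $\chi>0$.

If $\rho=\rho'=0$, apply (7) with $c=\delta$ and $z=v-\chi v'$. It gives $\delta=0$, $\chi=1$ and $v=v'$. Thus $\varepsilon=0$, a contradiction.

If exactly one of $\rho,\rho'$ is zero, one side is a polynomial in $y$ times $f_0$. On a set of $x$ of positive measure, the other side contains a different Gaussian with a nonzero coefficient. This is impossible.

If both are positive, compare the coefficients of the Gaussians for $x\in S$. This gives $R/\rho=\chi/\rho'$ a.e. on $S$. By analyticity $R$ is constant, so $R\equiv1$, $\delta=0$ and $\rho'=\chi\rho$. The identity now reads $f_\theta=f_{\theta'}$. Hence $\theta=\theta'$ and $\chi=1$, and again $\varepsilon=0$.

*Case 2: $\varepsilon=0$.* Let
$$(c_0,\,a,\,c_2,\,c_1)=\lim\varepsilon_n^{-1}\big(1-\chi_n,\ v_n-v_n',\ \rho_n-\rho_n',\ \delta_n\big).$$
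Then $c_0+\|a\|+|c_2|+c_1=1$. Also $a\perp v$, because $v_n$ and $v_n'$ are unit vectors. The limit of (8) gives
$$(c_1u+c_0)\Psi(\rho,v)+a^\top\nabla f_\theta+c_2\,\partial_\rho\Psi(\rho,v)=0 .\tag{9}$$

Suppose first that $\rho>0$. Then (9) reads
$$(c_1u+c_0-c_2/\rho)\frac{f_\theta-f_0}{\rho}+(a+c_2v/\rho)^\top\nabla f_\theta=0 .$$
On $S$, the coefficient of $f_0$ gives $c_1u+c_0-c_2/\rho=0$. Since $u$ is analytic and non-constant, $c_1=0$ and $c_0=c_2/\rho$. It follows that $a+c_2v/\rho=0$. By orthogonality $a=0$ and $c_2=0$, and hence $c_0=0$. This is a contradiction.

Suppose now that $\rho=0$. Put $g=v_\eta^\top\nabla_\eta h(\cdot,\eta_0)$ and $z=c_0v+a$. Then (9) reads
$$(c_1uv+z)^\top\nabla f_{\theta_0}+\frac{c_2}2\Big[(v_\eta^\top\nabla_\eta^2h\,v_\eta)\,\phi_1+g^2\phi_2+v_\nu g\,\phi_3+\frac{v_\nu^2}4\phi_4\Big]=0 .$$
If $v_\nu\ne0$, the coefficient of $\phi_4$ gives $c_2=0$. If $v_\nu=0$, the coefficient of $\phi_2$ gives $z_\nu+c_2g^2=0$, and $c_2=0$ because $g^2$ is not constant. Now (7) gives $c_1=0$ and $z=0$. By orthogonality $c_0=0$ and $a=0$, which is again a contradiction. $\square$

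### A.2 Proofs of Theorems 2 and 3 and Corollary 1

*Proof of Theorem 2.* By Theorem 1 and (2), Proposition 3 applies with the trivial group. It therefore suffices to prove the following implication for each fixed $C_1$ and for $t$ in the stated range:
$$H(G_*,G')\le C_1t/\sqrt n\quad\Longrightarrow\quad\|\xi'-\xi^*\|\lesssim t\,r_\xi(G_*).\tag{10}$$
Theorem 1 gives $D(G_*,G')\lesssim t/\sqrt n$. By (3),
$$1\wedge|\tau'-\tau^*|\le\frac{C_2t}{\sqrt n\,s^*\kappa^*}.$$
Under (C), $|\tau'-\tau^*|$ is bounded by compactness. Under (V), taking $c<1/C_2$ forces $|\tau'-\tau^*|<1$. In both regimes, $|\tau'-\tau^*|\lesssim t\,r_\tau(G_*)$ and (4) applies. Since $\beta$ and $\theta$ range over bounded sets, (4) gives (10) for them as well. Integrating the tail bound gives the bound in expectation. $\square$

*Proof of Theorem 3.* We omit the stars. For a small constant $c>0$, consider three perturbations $G'$ of $G$.

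1. Let $\zeta=c\,r_\tau$, and set $\tau'=\tau+\zeta$, $\Delta'=(\lambda/\lambda')\Delta$ and $\beta'=\beta(1-\lambda)/(1-\lambda')$. Then $\lambda'\Delta'=\lambda\Delta$, $b'=b$ and $\lambda'-\lambda\asymp\lambda\zeta$. Hence $D\lesssim s\kappa\zeta$. The parameters $\tau,\beta,\theta$ move by amounts of order $\zeta$, $\lambda\|\beta\|\zeta$ and $\rho\zeta$, respectively.
2. Move only $\beta$, by $\zeta=c\,(1\wedge(\sqrt ns)^{-1})$. Then $D\le s\zeta$.
3. Move only $\theta$, by $\zeta=c\,(1\wedge(\sqrt n\lambda)^{-1})$. Then $D\lesssim\lambda\zeta$.

In each case $\|G-G'\|\lesssim c$ and $D\lesssim c/\sqrt n$. For small $c$, we therefore have $G'\in\Xi$ and, by Theorem 1, $H(G,G')\le1/(4\sqrt n)$. The laws of the two samples are then at total variation distance at most $\sqrt{2n}\,H<1/2$.

By Le Cam's two-point argument, any estimator has error at least $\|\xi-\xi'\|/2$ with probability at least $1/4$ under one of the two laws. Each summand of each $r_\xi$ is matched by one of the three perturbations. This proves the first claim, and hence the lower bound in the second.

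For the upper bound, let the true parameter be any $G\in\mathcal N_n(G_*)$. By Proposition 3 and the triangle inequality, $H(\widehat G_n,G_*)\lesssim t/\sqrt n$ with probability at least $1-Ce^{-t^2}$. Apply (10) to both $G'=\widehat G_n$ and $G'=G$. This gives $\|\widehat\xi_n-\xi\|\lesssim t\,r_\xi(G_*)$ for $t$ in a range of the same form as in Theorem 2. Under (C), integrating over $t$ finishes the proof. $\square$

*Proof of Corollary 1.* Apply Proposition 3 with $\Phi(G)=G$, using (6) and the assumed inequality, and integrate the tail bound. $\square$

### A.3 Proof of Theorem 4

Write $E_j=c_je^{\beta_j^\top x}$ with $c_j=e^{\tau_j}$, so that $w_j=E_j/\sum_iE_i$. The first lemma recovers all the gates from one non-trivial combination of them.

**Lemma 2.** *Let two gates have non-resonant slopes. Let $P_0,\dots,P_k$ and $P_0',\dots,P_k'$ be polynomials, with the $P_j$ not all equal. If $\sum_jw_jP_j=\sum_jw_j'P_j'$ a.e., then $\bar\gamma_j=\bar\gamma'_{\pi(j)}$ for all $j$ and some permutation $\pi$.*

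*Proof.* Clearing denominators gives
$$\sum_{i,j}c_ic_j'(P_i-P_j')\,e^{(\beta_i+\beta_j')^\top x}=0 .$$
So the terms sharing any one frequency $\beta_i+\beta_j'$ sum to zero. We lift the frequencies to a lattice, in the manner of a Freiman isomorphism.

Join $j$ and $j'$ by an edge if $\beta_j'-\beta'_{j'}=\beta_i-\beta_{i'}$ for some $i\ne i'$. Terms with equal frequencies have their second indices in the same connected component. Fix a component $J$ and a spanning tree of it with root $j_0$.

Let $\mathbf e_0,\dots,\mathbf e_k$ be the standard basis of $\mathbb Z^{k+1}$. Following the tree, choose vectors $m_j\in\mathbb Z^{k+1}$, $j\in J$, such that $m_{j_0}=0$, tree neighbours differ by some $\mathbf e_i-\mathbf e_{i'}$, and
$$\beta_j'=\beta'_{j_0}+\sum_im_j^{(i)}\beta_i .$$
These vectors are distinct, their coordinates sum to zero, and $\|m_j-m_{j'}\|_1\le2k$. Non-resonance therefore gives, for $j,j'\in J$,
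$$\beta_i+\beta_j'=\beta_{i'}+\beta'_{j'}\iff\mathbf e_i+m_j=\mathbf e_{i'}+m_{j'} .$$

Consequently the following identity holds between Laurent polynomials in $z_0,\dots,z_k$ over the field $\mathbb R(x)$:
$$\Big(\sum_ic_iP_iz_i\Big)A(z)=L(z)\sum_{j\in J}c_j'P_j'z^{m_j},\qquad A=\sum_{j\in J}c_j'z^{m_j},\quad L=\sum_ic_iz_i .$$
The linear form $L$ is prime in this ring. It does not divide $\sum_ic_iP_iz_i$, because the $P_i$ are not all equal. Hence $A=LB$ for a nonzero Laurent polynomial $B$.

The Newton polytope of a product is the Minkowski sum of the Newton polytopes of the factors (Ostrowski's theorem). Thus
$$\mathcal K:=\mathrm{conv}\{m_j:j\in J\}=\Sigma+\mathrm{Newt}(B),\qquad\Sigma=\mathrm{conv}\{\mathbf e_0,\dots,\mathbf e_k\}.$$
So $\mathcal K$ has dimension $k$ and at most $k+1$ vertices. It is therefore a simplex, and $J=\{0,\dots,k\}$.

For each $i$, the face of $\mathcal K$ that minimizes the $i$-th coordinate contains a translate of a facet of $\Sigma$. It is therefore a facet of $\mathcal K$. These $k+1$ facets are distinct, so they are all the facets. Hence
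$$\mathcal K=\Big\{m:\ \sum_im^{(i)}=0,\ \ m^{(i)}\ge\alpha^{(i)}\text{ for all }i\Big\}$$
for some $\alpha$. The vertices of this simplex are $\alpha+N\mathbf e_i$, for some $N>0$. Tree neighbours are at $\ell_1$-distance $2$, so $N=1$.

It follows that $\mathrm{Newt}(B)$ is a point and $B$ is a monomial. After relabelling, $m_j=\alpha+\mathbf e_j$, and neither $c_j'/c_j$ nor $\beta_j'-\beta_j$ depends on $j$. $\square$

The second lemma is an infinitesimal version of the first.

**Lemma 3.** *Let the slopes be non-resonant. Let $u_j$ be affine functions with $\sum_ju_j=0$, and put $\bar u=\sum_jw_ju_j$. Let $P_j,Q_j$ be polynomials, with the $P_j$ not all equal. If $\sum_jw_j[(u_j-\bar u)P_j+Q_j]=0$ a.e., then every $u_j$ is zero.*

*Proof.* Multiplying by $(\sum_iE_i)^2$ gives
$$\sum_jE_j^2Q_j+\sum_{i<j}E_iE_j\big[(u_i-u_j)(P_i-P_j)+Q_i+Q_j\big]=0 .$$
By non-resonance, the frequencies $\beta_i+\beta_j$ with $i\le j$ are distinct. So every $Q_j$ is zero, and $u_i=u_j$ whenever $P_i\ne P_j$. The graph of pairs with $P_i\ne P_j$ is connected. Hence the $u_j$ are all equal, and their sum is zero. $\square$

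*Proof of Theorem 4.* Let $\Phi(G)=(\theta_j,\rho\bar\gamma_j)_{j=0}^k$. For every $\pi$ we have $|\rho-\rho'|\le\max_j\|\theta_j-\theta'_{\pi(j)}\|$. Therefore $D_k\asymp\min_\pi\|\Phi(G)-\pi\Phi(G')\|$, where $\pi$ permutes the blocks. In particular, $D_k$ is symmetric up to constants.

**Step 1: The pointwise bound.** Fix $\pi$ and relabel $G'$ by it. First move the centred gates along a segment from those of $G$ to those of $G'$, keeping the experts of $G$. All weights stay bounded below, so the intermediate density $p$ satisfies
$$|f_{\theta_j}-f_0|\lesssim\sqrt p\,\big|\sqrt{f_{\theta_j}}-\sqrt{f_0}\big|\le\sqrt p\,\rho F .$$
Since $\nabla_\gamma p=\sum_j(\nabla_\gamma w_j)(f_{\theta_j}-f_0)$, we obtain $\|\nabla_\gamma\sqrt p\|\le\rho F$.

Next move the experts along segments, using $\|\nabla_{\theta_j}\sqrt p\|\le\|\nabla\sqrt{f_{\theta_j}}\|\le F$. Together the two moves give $|\sqrt{p_G}-\sqrt{p_{G'}}|\le Fd_\pi$. Minimizing over $\pi$ gives the same bound with $D_k$, and hence $H\lesssim D_k$.

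**Step 2: Matching the limits.** Suppose that $\mathrm{TV}(G_n,G_n')/D_k(G_n,G_n')\to0$ along a sequence with $D_k>0$. By symmetry assume $\rho_n\ge\rho_n'$. Then $0<D_k\lesssim\rho_n$. Pass to a subsequence along which $G_n\to G$, $G_n'\to G'$, and the following pointwise limits exist:
$$\Psi_j=\lim(f_{\theta_{j,n}}-f_0)/\rho_n,\qquad\Psi_j'=\lim(f_{\theta'_{j,n}}-f_0)/\rho_n .$$
Fatou's lemma gives $\sum_jw_j\Psi_j=\sum_jw_j'\Psi_j'$ a.e. We now take one coefficient of this identity, using (B2).

- Suppose $\rho>0$. By (B1), for a.e. $x$, distinct limiting experts have distinct kernel parameters. Choose $\vartheta\ne\theta_0$ among the $\theta_j$, and take the coefficient of $f_\vartheta$. In $\Psi_j$, it is $P_j=\mathbf 1\{\theta_j=\vartheta\}/\rho$.
- Suppose $\rho=0$. Along a further subsequence, $\Psi_j=v_j^\top\nabla f_{\theta_0}$ with $v_0=0$ and $\max_j\|v_j\|=1$, and $\Psi'_j=v_j'^\top\nabla f_{\theta_0}$. If some $v_{j,\nu}\ne0$, take the coefficient of $\partial_\nu\phi$, which is $P_j=v_{j,\nu}$. Otherwise take the coefficient of $\omega(x,\eta_0)\partial_m\phi$, which is $P_j=v_{j,\eta}^\top\Lambda(x)$.

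In each case $\sum_jw_jP_j=\sum_jw_j'P_j'$ for some polynomials $P'_j$. Also $P_0=0$ and some $P_j\ne0$. By Lemma 2, one fixed relabelling $\pi$ of the primed sequence makes $\bar\gamma_j=\bar\gamma_j'$ for all $j$.

With this labelling, $\theta_j=\theta_j'$ as well. This is immediate if $\rho=0$. If $\rho>0$, then for every $\vartheta$,
$$\sum_jw_j\big(\mathbf 1\{\theta_j=\vartheta\}-\mathbf 1\{\theta_j'=\vartheta\}\big)=0,$$
and the $w_j$ are linearly independent.

**Step 3: Linearization.** Let $d_n=d_\pi(G_n,G_n')\ge D_k(G_n,G_n')$. Along a subsequence, $(\theta_{j,n}-\theta'_{j,n})/d_n\to a_j$. Likewise, $\rho_n(\bar\gamma_{j,n}-\bar\gamma'_{j,n})/d_n$ converges to the coefficient vector of an affine function $u_j$. We have $\sum_ju_j=0$, and the $a_j,u_j$ are not all zero.

Divide the identity
$$p_{G_n}-p_{G_n'}=\sum_j(w_{j,n}-w'_{j,n})(f_{\theta_{j,n}}-f_0)+\sum_jw'_{j,n}(f_{\theta_{j,n}}-f_{\theta'_{j,n}})$$
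by $d_n$. The mean value theorem and Fatou's lemma give
$$\sum_jw_j\big[(u_j-\bar u)\Psi_j+a_j^\top\nabla f_{\theta_j}\big]=0\quad\text{a.e.}$$
Take the same coefficient as in Step 2. The result has the form required by Lemma 3, with $Q_j$ equal to $0$, $a_{j,\nu}$ or $a_{j,\eta}^\top\Lambda$, respectively. Hence all the $u_j$ vanish.

By (B1) and (B2), what remains gives, for every $\vartheta$,
$$\sum_{j:\theta_j=\vartheta}E_j\,a_{j,\nu}=0,\qquad\sum_{j:\theta_j=\vartheta}E_j\,a_{j,\eta}^\top\Lambda=0 .$$
The slopes are distinct, so all the $a_j$ vanish. This contradiction proves $\mathrm{TV}\gtrsim D_k$.

**Step 4: Rates.** Proposition 3 now gives $D_k(G_*,\widehat G_n)\le Ct/\sqrt n$ with the stated probability. Since the gates are bounded, both upper bounds follow.

For the lower bounds, first move $\theta_1^*$ by $\zeta=c/\sqrt n$. This changes $\sum_j\theta_j$ by $\zeta$, so the expert loss is at least $\zeta$ under every permutation.

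Next move $\tau_1^*$ by $\zeta=c\,(1\wedge(\sqrt n\rho^*)^{-1})$. The gate loss is of order $\zeta$ under the identity permutation. Under any other permutation it is bounded away from zero, because the slopes are uniformly separated on $\Gamma_k$.

Both perturbations have $H\lesssim c/\sqrt n$, and both losses are pseudometrics. The two-point argument of Appendix A.2 therefore applies. $\square$

## Appendix B. Proof of Auxiliary Results

### B.1 Proof of Proposition 1

We have $\log W(x)=L(\lambda,b^\top x)$, where
$$L(\lambda,t)=\frac t{1-\lambda}-\log\big(1-\lambda+\lambda e^{t/(1-\lambda)}\big)=t-\frac{\lambda t^2}{2(1-\lambda)}+O(t^3).$$
The function $L$ is analytic near $[0,1)\times\mathbb R$. The expansion shows that $\partial_\lambda L=t^2M(\lambda,t)$, where $M$ is analytic and $M(\lambda,0)=-1/(2(1-\lambda)^2)$. Put $\lambda_r=\lambda'+r(\lambda-\lambda')$ and $b_r=b'+r(b-b')$. Then
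$$\log\frac W{W'}=(\lambda-\lambda')(b^\top x)^2\int_0^1M(\lambda_r,b^\top x)\,dr+(b-b')^\top x\int_0^1\partial_tL(\lambda',b_r^\top x)\,dr .$$
This proves the first claim.

For the second claim, take a subsequence along which the parameters converge and
$$(\lambda_n-\lambda_n')b_nb_n^\top/\delta_n\to A,\qquad(b_n-b_n')/\delta_n\to a .$$
The matrix $A$ is symmetric, and $\|A\|_{\rm op}+\|a\|=1$. The functions $\delta_n^{-1}\log(W_n/W_n')$ converge locally uniformly to
$$\ell(x)=(x^\top Ax)M_1(x)+(a^\top x)M_2(x),$$
where $M_1,M_2$ are analytic, $M_1(0)<0$ and $M_2(0)=1$.

If $a\ne0$, then $\nabla\ell(0)=a\ne0$. Otherwise $\nabla^2\ell(0)=2M_1(0)A\ne0$. So $\ell(0)=0$ and $\ell\not\equiv0$. The required limit is $u=\ell$ if $\delta_n\to0$, and $u=(e^{\delta\ell}-1)/\delta$ if $\delta_n\to\delta>0$. $\square$

### B.2 Proof of Proposition 2

(a) The analytic function $\psi'(\eta^\top x)$ is nonzero at the origin. For $\eta\ne\eta'$, the analytic function $\psi(\eta^\top x)-\psi(\eta'^\top x)$ has nonzero gradient there. Both functions are therefore nonzero a.e. This gives (A1), and also (B1).

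A nonzero $g\in T$ has the form $\psi'(\eta_0^\top x)\,a^\top x$ with $a\neq0$. Its square is analytic, vanishes at the origin and is not identically zero. So it is not a.e. constant.

If $ug\in T$, then $u(x)\,a^\top x=a'^\top x$ for some $a'$, first a.e. and then on all of $\mathbb R^d$. Thus $a'^\top x$ vanishes whenever $a^\top x$ does, and $a'$ is a multiple of $a$. So $u$ is constant, contrary to Proposition 1.

(b) We use two consequences of strong identifiability. Its second independence condition implies that $g^2$ is not constant for nonzero $g\in T$. Its third implies that, for $g_1,g_2,g_3\in T$ and $a\in\mathbb R^d$,
$$g_1+(a^\top x)g_2+e^{\beta^\top x}g_3=0\ \text{ a.e.}\quad\Longrightarrow\quad g_3=0.\tag{11}$$
From the inequality of [1, Theorem 3] we use only the consequence $H(G,G')\gtrsim\rho\|\beta-\beta'\|$.

Suppose that $ug\in T$ for some nonzero $g\in T$ and some $u\in\mathcal U$. We may assume that the gates defining $u$ converge. Since $b$ is bounded away from zero, $\delta_n\asymp\|\gamma_n-\gamma_n'\|$.

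If $\delta_n\to0$, then $u$ is a directional derivative of $\log W$:
$$u=(1-w)(a^\top x+c)-(1-\lambda)c,\qquad(a,c)\ne0 .$$
Hence $(a^\top x+c)g=(1+e^{\tau+\beta^\top x})g'$ for some $g'\in T$. By (11), $g'=0$. So $g=0$, a contradiction.

Otherwise $1+\delta u=W/W'$ with $\gamma\ne\gamma'$. Then $wg=w'g'$ for some $g'\in T$. If $\beta=\beta'$, this reads
$$e^\tau g-e^{\tau'}g'+e^{\tau+\tau'}e^{\beta^\top x}(g-g')=0 .$$
By (11), $g=g'$ and then $\tau=\tau'$, a contradiction.

If $\beta\ne\beta'$, let $a,a'$ be the coefficient vectors of $g,g'$. The densities of $(\gamma,\eta_0+ta,\nu_0)$ and $(\gamma',\eta_0+ta',\nu_0)$ agree to first order in $t$. By (5), their Hellinger distance is $O(t^2)$. This contradicts $H\gtrsim\rho\|\beta-\beta'\|$ as $t\to0$. $\square$

### B.3 Proof of Proposition 3

Regard $p_G$ as a density with respect to $\mu\otimes dy$, and put $\bar p_G=(p_G+p_{G_*})/2$. Let $N_B(r,\epsilon)$ be the $L^2$ bracketing number, at scale $r$, of the class $\{\sqrt{\bar p_G}:d_H(\bar p_G,p_{G_*})\le\epsilon\}$.

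We use the following special case of [11, Theorem 7.4]. Suppose that for some $C_0\ge1$ and all $\epsilon>0$,
$$\int_0^\epsilon\sqrt{\log N_B(r,\epsilon)}\,dr\le C_0\epsilon .$$
Then, for a universal constant $c_0$ and all $\epsilon\ge c_0C_0/\sqrt n$,
$$\mathbb P_{G_*}\big(H(\widehat G_n,G_*)>\epsilon\big)\le c_0\exp(-n\epsilon^2/c_0^2).$$

By [11, Lemma 4.2], $H(G,G_*)\le4d_H(\bar p_G,p_{G_*})$. So for $G$ in the class above, $\Phi(G)$ lies in one of $|\Pi|$ balls of radius $C\epsilon$. A maximal $r$-separated set of these points, say $\{\Phi(G_i)\}$, has at most $|\Pi|(1+2C\epsilon/r)^N$ elements.

Since $|\sqrt{\bar p_G}-\sqrt{\bar p_{G'}}|\le|\sqrt{p_G}-\sqrt{p_{G'}}|$, the brackets $\sqrt{\bar p_{G_i}}\pm rF$ cover the class. Rescaling $r$ gives
$$\log N_B(r,\epsilon)\le\log|\Pi|+N\log(1+C'\epsilon/r).$$
The entropy condition therefore holds with a constant $C_0$ that does not depend on $G_*$. Taking $\epsilon=Ct/\sqrt n$ completes the proof. $\square$
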